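# The price of invariance: optimal rates for correcting dependence measures for Gaussian and Poisson measurement error

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearson correlation can be corrected for measurement error without slowing its convergence. Similar corrections have been sought for mutual information and rank correlations, which do not depend on the scale on which a signal is recorded. We prove that this invariance is itself the obstacle. Suppose that $S$ samples have true signals with a $\beta$-Hölder density bounded away from zero on a cube, and are observed with known Gaussian error or as Poisson counts. At a fixed noise level, every nontrivial measure that is invariant under increasing transformations of a scalar signal has minimax error at least of order $(\log\log S/\log S)^{2\beta+1}$. No formula or regularity is assumed for the measure, and every measure that vanishes exactly at independence meets our nontriviality condition. For a nontrivial affine-invariant measure, invariance under a single smooth, increasing, non-affine map already excludes every polynomial rate. The exponent drops to $2\beta$ for nontrivial smoothly invariant measures of vector signals, and for measures that satisfy the data processing inequality and vanish exactly at independence. Both exponents are optimal: Spearman's rank correlation attains the first and mutual information attains the second. When $\beta$ exceeds half the dimension, we also obtain the optimal rates for every number of replicates.

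**Keywords:** measurement error, mutual information, rank correlation, invariance, minimax lower bound.

## 1 Introduction

The strength of dependence between two signals is usually estimated from noisy measurements. For Pearson correlation, Spearman [1] showed how to remove the effect of the noise. When the error covariance is known, the corrected estimate from $S$ samples converges at the usual rate $S^{-1/2}$.

Pearson correlation changes when expression levels are replaced by their logarithms. Invariance under such transformations is a classical axiom for dependence measures [2, 3], and it is a main argument for using mutual information in biology [4]. Ma and Kingsford [5] sought a counterpart of Spearman's correction for mutual information. They corrected the terms of a kernel density estimate under Gaussian error and asked whether an unbiased estimator exists. Kitagawa et al. [6] gave a small-variance correction for rank correlations. Both corrections are approximate. This raises the question of whether any invariant measure, including one designed for the purpose, can be corrected as well as Pearson correlation.

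Deconvolution theory treats targets of a specified form. Gaussian error forces logarithmic rates for densities [7, 8], with some improvement under compact support [9]. Rates are also known for linear functionals [10] and the integrated squared density [11]. Moment comparisons determine the effect of replication in binomial mixtures [12, 13]. These lower bounds use the formula of the target to find a perturbation that changes it. They do not show that all invariant targets are hard.

Other work shows that some axioms for dependence measures conflict. Invariance under all bijections, or maximality under all functional relationships, is incompatible with weak continuity [14, 15, 16]. Those arguments do not apply to invariance under increasing maps. Rank correlations are continuous functions of the copula and, without measurement error, have unbiased estimators with error $O(S^{-1/2})$ [17].

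In this work, we determine the best rate over all measures with a given invariance and over all estimators. We treat Gaussian and Poisson errors, Hölder densities bounded away from zero, and measures that satisfy a mild nontriviality condition. At a fixed noise level, affine invariance permits the rate $S^{-1/2}$. Adding one smooth non-affine invariance excludes all polynomial rates. Rank invariance and the data processing inequality lead to two different logarithmic rates, attained by Spearman's rank correlation and by mutual information respectively.

The main proof combines two operations on the true distribution. A reparametrization leaves the measure unchanged, and a rapidly oscillating perturbation leaves the law of the data almost unchanged. The two operations do not commute, so alternating them moves the distribution slowly in a prescribed direction. The measure must therefore change during one of the undetectable steps. Producing a slow drift from fast oscillations is an idea from Nash's embedding construction [18] and from geometric control theory (see [19] for groups of diffeomorphisms). We use it to bound the risk of a functional whose formula is unknown.

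## 2 Methods

### 2.1 Problem setup and the resolution of the data

The true signals $\mu=(\mu_x,\mu_y)$ take values in $Q=[0,1]^p\times[0,1]^q$. We write $d=p+q$ and denote points of $Q$ by $z=(x,y)$. Fix $\beta>0$ and $L>1$. The density of $\mu$ belongs to

$$\mathcal F=\Big\{f:\ \int_Q f=1,\quad f\ge 1/L,\quad \|f\|_\beta\le L\Big\}.$$

Here $\|f\|_\beta$ is the Hölder norm. It is the maximum of the uniform norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder seminorms, with exponent $\beta-\lceil\beta\rceil+1$, of the derivatives of top order. Let $\mathcal F^\circ$ consist of the $C^\infty$ members of $\mathcal F$ with $\min f>1/L$ and $\|f\|_\beta<L$.

We observe $S\ge3$ independent samples under one of two models, with $B\ge1$.

* **Gaussian replicates.** Each sample is measured $B$ times with independent additive $\mathcal N(0,\Sigma)$ errors, where $\Sigma$ is known and positive definite. The average $W\mid\mu\sim\mathcal N(\mu,\Sigma/B)$ is sufficient.
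* **Poisson counts.** Given $\mu$, we observe independent counts $W_l\sim\mathrm{Poisson}(B\mu_l)$ for $1\le l\le d$. Here $B$ is the sequencing depth.

All results hold for both models. A *measure* is any function $T:\mathcal F\to\mathbb R$. Its minimax risk is

$$R(T)=\inf_{\hat T}\sup_{f\in\mathcal F}\mathbb E_f|\hat T-T(f)|.$$

Positive constants $c,C$ may depend on $T,\beta,L,p,q,\Sigma$, but not on $S$ or $B$ unless $B$ is declared fixed.

For a map $\Phi$ of the first signal, let $\Phi_\#f$ be the density of $(\Phi(\mu_x),\mu_y)$. We use four properties of measures.

* $T$ is **smoothly invariant** if $T(\Phi_\#f)=T(f)$ whenever $f,\Phi_\#f\in\mathcal F^\circ$ and $\Phi$ is a $C^\infty$ diffeomorphism of $[0,1]^p$ equal to the identity near the boundary. For $p=1$, every function of the copula has this property.
* $T$ satisfies **data processing** if $T(g)\le T(f)$ whenever $f,g\in\mathcal F$ and $g$ is obtained from $f$ by passing $\mu_x$ through a Markov kernel.
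* $T$ **detects dependence** if it vanishes exactly when $\mu_x$ and $\mu_y$ are independent.
* $T$ is **nontrivial** if $T(f_0)\ne T(f_1)$ for some $f_0,f_1\in\mathcal F^\circ$ that have the same $y$-marginal and agree for $x$ near the boundary of $[0,1]^p$.

A measure that detects dependence is nontrivial. To see this, take $f_0=1$ and $f_1=1+a(x)(2y_1-1)$, where $a\neq0$ is small, smooth, supported in the interior, and has integral zero. The same example with $\int xa(x)\,dx\neq0$ shows that the Pearson, Spearman and Kendall correlations are nontrivial.

The rates depend on the *resolution*

$$N=\frac{\log S}{\log(1+\xi)},\qquad \xi=\sqrt{\frac{\log S}{B}}. \tag{1}$$

We always have $N\ge\sqrt{B\log S}$, and $N\asymp\sqrt{B\log S}$ when $B\ge\log S$. For fixed $B$, we have $N\asymp\log S/\log\log S$.

Write $f\sim_M g$ if, for some coordinate $x_i$ of the first signal,

$$\int_0^1x_i^k\,(f-g)\,dx_i=0\qquad(0\le k\le M)$$

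at all values of the other coordinates. Define

$$\Omega_M(T)=\sup\{|T(f)-T(g)|:\ f,g\in\mathcal F,\ f\sim_M g\}.$$

**Lemma 1.** *Let $T$ be any measure.*

*(a) There is a constant $C_0$ such that $R(T)\ge\Omega_M(T)/4$ for $M=\lceil C_0N\rceil$ whenever $B\le S^{1/\beta}$.*

*(b) If $T$ is nontrivial, then $R(T)\ge cS^{-1/2}$.*

*(c) If $T$ is not continuous on $\mathcal F$ in the uniform norm, then $R(T)\ge c$.*

*(d) If $T$ is nontrivial and $\Omega_M(T)\ge cM^{-a}$ for all large $M$, where $a\ge2\beta$, then $R(T)\ge c'(S^{-1/2}+N^{-a})$.*

See Appendix Section S1.1 for the proof.

### 2.2 Smooth invariance: a lower bound for all measures

**Theorem 1.** *Let $T$ be nontrivial and smoothly invariant. For all $S\ge3$ and $B\ge1$,*

$$R(T)\ge\begin{cases}c\,(S^{-1/2}+N^{-2\beta-1}),&p=1,\\[2pt] c\,(S^{-1/2}+N^{-2\beta}),&p\ge2.\end{cases}$$

*Sketch of proof.* We apply an oscillating diffeomorphism, add a perturbation of the same frequency $\omega\asymp M$, and undo the diffeomorphism. Smoothness permits a perturbation of height $\omega^{-\beta}$. It permits a displacement of size $\omega^{-\beta-1}$ when $p=1$, and a shear of size $\omega^{-\beta}$ when $p\ge2$. The product of the two oscillations has a nonzero average, which we arrange to be approximately a multiple of $f_1-f_0$. We thus travel from $f_0$ to a point near $f_1$ in $O(\omega^{2\beta+1})$ or $O(\omega^{2\beta})$ steps. Each step changes $T$ by at most $2\Omega_M(T)$. The full proof is in Appendix Section S1.3. □

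### 2.3 Relaxing the invariance to a single nonlinear transformation

An analyst might require only that changing units, shifting, and taking logarithms leave the measure unchanged. This weaker requirement has the same cost.

Let $p=1$, and suppose that $T$ is also defined on all smooth positive densities on boxes $[a,b]\times[0,1]^q$. We say that $T$ is invariant under a map $h$ if $T(h_\#f)=T(f)$ for every such density with $[a,b]$ inside the domain of $h$.

**Theorem 2.** *Let $T$ be nontrivial and invariant under all increasing affine maps. Suppose it is also invariant under one non-affine $C^\infty$ map $h$, with $h'>0$, defined on an open interval.*

*(a) If $h$ is not a ratio of two affine functions, then $R(T)\ge c\,(S^{-1/2}+N^{-2\beta-1})$.*

*(b) For every such $h$, including ratios of affine functions, $R(T)\ge S^{-C/\log\log S}$ for fixed $B$ and all large $S$. In particular, no estimator has a polynomial rate.*

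*Sketch of proof.* In case (a), rescaled pieces of $h$ generate a dense group of diffeomorphisms, and Theorem 1 applies. A ratio of affine functions generates only a small group, so we treat it by a direct moment construction. See Appendix Section S1.4 for the details. □

### 2.4 Data processing: a stronger bound for scalar signals

**Theorem 3.** *Let $p=1$. If $T$ satisfies data processing and detects dependence, then for all $S\ge3$ and $B\ge1$,*

$$R(T)\ge c\,(S^{-1/2}+N^{-2\beta}).$$

The proof is in Appendix Section S1.5. The theorem covers mutual information, maximal correlation, and Chatterjee's coefficient [20] with $\mu_x$ as the predictor.

### 2.5 A corrected estimator that attains the bounds

For $\zeta\in\mathbb C^d$, define

$$E_\zeta(W)=\exp\Big(\zeta\cdot W-\frac{\zeta^T\Sigma\zeta}{2B}\Big)\qquad\text{or}\qquad E_\zeta(W)=\prod_{l=1}^d\Big(1+\frac{\zeta_l}{B}\Big)^{W_l}$$

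in the Gaussian and Poisson models respectively. The two moment generating functions give

$$\mathbb E(E_\zeta\mid\mu)=e^{\zeta\cdot\mu},\qquad \mathbb E(|E_\zeta|^2\mid\mu)\le\exp\big(2\operatorname{Re}\zeta\cdot\mu+C|\zeta|^2/B\big). \tag{2}$$

This classical device [21] also underlies the corrected kernel of [5]. We use it to estimate $\varphi_f(k)=\int e^{\mathrm ik\cdot z}f(z)\,dz$ for $k\in\mathbb Z^d$ with $|k|$ at most a small multiple of $N$. We then fit a density $\hat f\in\mathcal F$ to these estimates by weighted least squares and report $T(\hat f)$.

Let $I(f)=\int f\log\frac{f}{f_xf_y}$ be the mutual information, where $f_x,f_y$ are the marginals. For $p=q=1$, let $F,F_x,F_y$ be the distribution functions. Spearman's correlation, Kendall's correlation, and the Blum–Kiefer–Rosenblatt coefficient [22] are

$$\rho=12\int F_xF_yf-3,\qquad \tau=4\int Ff-1,\qquad H=\int(F-F_xF_y)^2f_xf_y.$$

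All three are functions of the copula, and $H$ detects dependence.

**Theorem 4.** *Assume that $\beta>d/2$, or that $B\le S^\gamma$ with $\gamma=1/(8\beta+4+2d)$. Then*

$$R(I)\le C\,(S^{-1/2}+N^{-2\beta}).$$

*If also $p=q=1$, then $R(T)\le C\,(S^{-1/2}+N^{-2\beta-1})$ for $T=\rho,\tau,H$.*

Detecting nonlinear dependence does not by itself slow the rate. For $p=q=1$, let $\sigma_x,\sigma_y$ be the standard deviations of the signals. Consider the following measure, of the type studied in [23]:

$$A(f)=\sigma_x\sigma_y\int_{|k_1|\le1/\sigma_x}\int_{|k_2|\le1/\sigma_y}|\varphi_f(k_1,k_2)-\varphi_f(k_1,0)\varphi_f(0,k_2)|^2\,dk_2\,dk_1.$$

**Proposition 5.** *The measure $A$ is affine invariant in each signal and detects dependence. Both $A$ and Pearson correlation have risk at most $CS^{-1/2}$.*

See Appendix Section S1.6 for both proofs.

## 3 Results

### 3.1 The required invariance determines the best possible rate

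Combining the lower and upper bounds gives the following classification.

**Corollary 1.** *Fix $B$ and let $r_S=\log\log S/\log S$. In each row, every nontrivial measure with the stated property has risk at least of the stated order as $S\to\infty$. The listed measures attain that order.*

| Required property | Dimensions | Best rate | Attained by |
|---|---|---|---|
| Affine invariance | $p=q=1$ | $S^{-1/2}$ | Pearson, $A$ |
| Invariance under affine maps and the logarithm | $p=q=1$ | $r_S^{2\beta+1}$ | $\rho,\tau,H$ |
| Invariance under all increasing maps | $p=q=1$ | $r_S^{2\beta+1}$ | $\rho,\tau,H$ |
| Data processing and detecting dependence | $p=1$ | $r_S^{2\beta}$ | $I$ |
| Smooth invariance | $p\ge2$ | $r_S^{2\beta}$ | $I$ |

Thus mutual information is hard to correct, but no measure in either of the last two classes has a better rate.

### 3.2 Restoring the usual rate requires polynomially many replicates

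**Corollary 2.** *Let $p=q=1$ and $\beta>1$. A nontrivial smoothly invariant measure can have risk $O(S^{-1/2})$ only if*

$$B\gtrsim S^{1/(2\beta+1)}/\log S,$$

*and this suffices for $\rho,\tau,H$. For measures that satisfy data processing and detect dependence, $B\gtrsim S^{1/(2\beta)}/\log S$ is necessary, and this suffices for $I$.*

*Proof.* By Theorems 1, 3 and 4, the respective conditions are $N^{2\beta+1}\gtrsim\sqrt S$ and $N^{2\beta}\gtrsim\sqrt S$. Either forces $B\ge\log S$ for large $S$, and then $N^2\asymp B\log S$. □

### 3.3 Invariant measures have no unbiased correction with finite variance

**Corollary 3.** *Let $T$ satisfy the hypotheses of Theorem 1, 2 or 3. For any fixed $B$ and any fixed number of samples, no estimator of $T$ is unbiased with finite variance throughout $\mathcal F$.*

*Proof.* Suppose such an estimator uses $S_0$ samples. Since $f\le L$, its second moment under any $f\in\mathcal F$ is at most $L^{S_0}$ times its second moment under the uniform density. Averaging over disjoint blocks of samples gives $R(T)=O(S^{-1/2})$, a contradiction. □

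In our two models, this answers the finite-variance form of the question in [5] for all these measures at once. They include $\rho$ and $\tau$, which have bounded unbiased estimators when there is no measurement error.

## 4 Discussion

Under Gaussian or Poisson error, the invariance of a nontrivial measure is enough to force slow estimation over $\mathcal F$. For scalar signals, affine invariance cannot be enlarged by any smooth increasing map without losing every polynomial rate. The corrections in [5, 6] can still reduce bias in practice, but no refinement of them can converge like Spearman's correction uniformly over $\mathcal F$.

Theorem 1 does not require $T$ to describe the dependence between two signals. For example, it applies to the conditional mutual information between two coordinates of $\mu_y$ given a mismeasured $\mu_x$. The lower bounds also hold for any family of unknown error distributions that contains one of our models.

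The results are worst-case statements, and their constants depend on the measure. Parametric assumptions on the true density can give faster rates. Our estimator uses $\beta$, $L$ and the error model, and we have not evaluated it on data. We have not determined the exact rate for ratios of affine functions in Theorem 2, or the rates when $\beta\le d/2$ and $B>S^\gamma$. Errors with polynomially decaying characteristic functions, such as Laplace errors, are another direction for future work.

## References

[1] C. Spearman. The proof and measurement of association between two things. *American Journal of Psychology*, 15:72–101, 1904.

[2] A. Rényi. On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae*, 10:441–451, 1959.

[3] B. Schweizer and E. F. Wolff. On nonparametric measures of dependence for random variables. *Annals of Statistics*, 9:879–885, 1981.

[4] J. B. Kinney and G. S. Atwal. Equitability, mutual information, and the maximal information coefficient. *Proceedings of the National Academy of Sciences*, 111:3354–3359, 2014.

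[5] C. Ma and C. Kingsford. Estimating mutual information under measurement error. Preprint, 2019.

[6] T. Kitagawa, M. Nybom, and J. Stuhler. Measurement error and rank correlations. cemmap working paper CWP28/18, 2018.

[7] R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, 83:1184–1186, 1988.

[8] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19:1257–1272, 1991.

[9] A. Meister. Deconvolving compactly supported densities. *Mathematical Methods of Statistics*, 16:63–76, 2007.

[10] C. Butucea and F. Comte. Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 15:69–98, 2009.

[11] C. Butucea. Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Annals of Statistics*, 35:1907–1930, 2007.

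[12] R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In *International Conference on Machine Learning*, 2019.

[13] J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. *arXiv:2610.04135*, 2026.

[14] G. Kimeldorf and A. R. Sampson. Monotone dependence. *Annals of Statistics*, 6:895–903, 1978.

[15] T. F. Móri and G. J. Székely. Four simple axioms of dependence measures. *Metrika*, 82:1–16, 2019.

[16] A. Bücher and H. Dette. On the lack of weak continuity of Chatterjee's correlation coefficient. *arXiv:2410.11418*, 2024.

[17] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

[18] J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60:383–396, 1954.

[19] A. A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. *Annales de l'Institut Henri Poincaré C*, 26:2503–2509, 2009.

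[20] S. Chatterjee. A new coefficient of correlation. *Journal of the American Statistical Association*, 116:2009–2022, 2021.

[21] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18:4335–4358, 1989.

[22] J. R. Blum, J. Kiefer, and M. Rosenblatt. Distribution free tests of independence based on the sample distribution function. *Annals of Mathematical Statistics*, 32:485–498, 1961.

[23] A. Feuerverger. A consistent test for bivariate dependence. *International Statistical Review*, 61:419–433, 1993.

[24] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[25] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439, 1965.

[26] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

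## S1 Proofs

For a nontrivial measure, write $v=f_1-f_0$, $f_t=f_0+tv$, and $\Delta=|T(f_1)-T(f_0)|>0$. Every smooth function with integral one that is close enough in $\|\cdot\|_\beta$ to the segment $\{f_t:0\le t\le1\}$ belongs to $\mathcal F^\circ$.

### S1.1 Densities with equal low-order moments cannot be distinguished

*Proof of Lemma 1.* Let $P_f$ be the law of one observation $W$. We use Le Cam's two-point inequality

$$R(T)\ge\tfrac12|T(f)-T(g)|\,\big(1-\mathrm{TV}(P_f^{\otimes S},P_g^{\otimes S})\big). \tag{3}$$

(a) Let $f\sim_Mg$ in the coordinate $x_i$. For a measurable $\phi$ with $|\phi|\le1$, set $\bar\phi(z)=\mathbb E(\phi(W)\mid\mu=z)$. With the other coordinates fixed, $\bar\phi$ extends to an entire function of $x_i=\zeta$. Integrating the modulus of the likelihood bounds $|\bar\phi|$ by

$$\exp\big(\tfrac12B(\Sigma^{-1})_{ii}(\operatorname{Im}\zeta)^2\big)\qquad\text{or}\qquad\exp\big(B(|\zeta|-\operatorname{Re}\zeta)\big)$$

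in the two models. On the ellipse $\zeta=\frac12+\frac14(w+w^{-1})$, $|w|=1+\xi$, we have $|\operatorname{Im}\zeta|\le\xi/2$ and $|\zeta|-\operatorname{Re}\zeta\le\xi^2/2$. Hence $|\bar\phi|\le e^{CB\xi^2}=S^C$ on and inside this ellipse.

By Bernstein's theorem [24, Theorem 8.2], an analytic function bounded by $S^C$ inside this ellipse differs on $[0,1]$ from its Chebyshev truncation of degree $M$ by at most $2S^C\xi^{-1}(1+\xi)^{-M}$. The truncation integrates to zero against $f-g$. Since $\xi^{-1}\le S^{1/(2\beta)}$,

$$\|P_f-P_g\|_1\le4S^{C+1/(2\beta)-M/N}\le1/S$$

when $C_0$ is large. The total variation distance in (3) is then at most $1/2$.

(b) We have $\mathrm{KL}(f_{t+\delta}\|f_t)\le L\delta^2\|v\|_\infty^2$, and measurement cannot increase this divergence. For $\delta=1/\lceil C\sqrt S\rceil$ with $C$ large, Pinsker's inequality bounds the distance in (3) by $1/2$. Some consecutive pair among $f_0,f_\delta,\dots,f_1$ differs in $T$ by at least $\delta\Delta$.

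(c) There are $g_n\to g$ uniformly in $\mathcal F$ with $|T(g_n)-T(g)|\ge2c$. For given $S$ and $B$, let $n\to\infty$ in (3).

(d) Since $\Omega_M$ is nonincreasing in $M$, the assumed bound holds for all $M\ge1$ with a smaller constant. If $B\le S^{1/\beta}$, use (a) and (b). Otherwise $N^{-a}\le B^{-\beta}\le1/S$, and (b) suffices. □

### S1.2 Fast oscillations have negligible moments

Let $\Pi$ be the orthogonal projection in $L^2[0,1]$ onto polynomials of degree at most $M$, applied in the coordinate $x_i$. Then $f+u-\Pi u\sim_Mf$ for all $f,u$.

For a smooth function $G(z,\theta)$ that is $2\pi$-periodic in $\theta$, and for $\omega\ge1$,

$$\|G(z,\omega x_i)\|_\beta\le C\omega^\beta\|G\|_{C^{\lceil\beta\rceil}}. \tag{4}$$

Indeed, derivatives of order $k$ are $O(\omega^k)$, and we interpolate between the orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$.

**Lemma S2.** *For each compact interval $J\subset(0,1)$ there is $\lambda\ge1$ with the following property. Let $G$ range over a family of such functions that is bounded in every $C^k$. Suppose each $G$ vanishes for $x_i\notin J$ and has mean zero in $\theta$. Then for all $r$ and $k$, uniformly over the family and over $M\ge1$ and $\omega\ge\lambda M$,*

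$$\|\Pi[G(z,\omega x_i)]\|_{C^r}=O(\omega^{-k}).$$

*Proof.* Write $G=\sum_{n\ne0}G_n(z)e^{\mathrm in\theta}$. Let $\Lambda_j$ be the orthonormal Legendre polynomials on $[0,1]$. Under the substitution $x_i=(1+\cos t)/2$, the polynomial $\Lambda_j$ becomes a combination of $e^{\mathrm imt}$, $|m|\le j$, with coefficients bounded by $\|\Lambda_j\|_\infty=\sqrt{2j+1}$.

For $j\le M$, the integral $\int G_ne^{\mathrm in\omega x_i}\Lambda_j\,dx_i$ is therefore a combination of oscillatory integrals with amplitude $\frac12G_n\sin t$ and phase

$$n\omega\Big(\frac{1+\cos t}{2}+\frac{mt}{n\omega}\Big).$$

The amplitude is supported in a fixed compact subset of $(0,\pi)$, on which $\sin t\ge c_J>0$. Take $\lambda=4/c_J$. The derivative of the bracket then has modulus at least $c_J/4$, and its higher derivatives are bounded. Integrating by parts $l$ times bounds each integral by $C_l(|n|\omega)^{-l}$. The same bound holds after differentiation in the other coordinates.

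Markov's inequality gives $\|\Lambda_j\|_{C^r}\le C_rM^{2r+1}$. Summing over $n,m,j$ and taking $l$ large proves the lemma. □

### S1.3 Invariance turns undetectable perturbations into a drift

*Proof of Theorem 1.* By Lemma 1(c), we may assume that $T$ is continuous on $\mathcal F$.

**Step 1: reduction to one direction.** We may assume that $v=\partial_1V$, where $\partial_k=\partial/\partial x_k$ and $V$ is smooth and vanishes for $x$ near the boundary. For $p=1$, take $V=\int_0^xv$, using $\int_0^1v\,dx=0$.

For $p\ge2$, choose $\chi\in C_c^\infty(0,1)$ with integral one. Put $v_0=v$ and

$$v_k=\chi(x_1)\cdots\chi(x_k)\int v\,dx_1\cdots dx_k,\qquad V_k=\int_0^{x_k}(v_{k-1}-v_k)\,dx_k.$$

Then $v_p=0$, each $V_k$ vanishes for $x$ near the boundary, and $v=\sum_k\partial_kV_k$. Join $f_0$ to $f_1$ by adding the increments $\partial_kV_k/n$ cyclically. For large $n$, all vertices of this path are in $\mathcal F^\circ$. The values of $T$ differ at two consecutive vertices. Rename them $f_0,f_1$ and relabel the coordinates.

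**Step 2: an oscillating diffeomorphism.** Set $(i,\nu)=(1,1)$ if $p=1$, and $(i,\nu)=(2,0)$ if $p\ge2$. Choose $\alpha\in C_c^\infty((0,1)^p)$ with $\alpha V=V$. Take $\lambda$ from Lemma S2 for an interval containing the projection of the support of $\alpha$ on $x_i$. For a small $\kappa>0$, define

$$\omega=\lambda M,\qquad\eta=\kappa\omega^{-\beta},\qquad\varepsilon=\eta\omega^{-\nu},\qquad\delta=\varepsilon\eta=\kappa^2\omega^{-2\beta-\nu},$$

$$\Psi(x)=x+\varepsilon\alpha(x)\sin(\omega x_i)\,e_1,$$

where $e_1$ is the first coordinate vector. The Jacobian of $\Psi$ is $\partial_1\Psi_1=1+O(\eta)$. For small $\kappa$, the map $\Psi$ is thus a diffeomorphism of the cube that equals the identity near the boundary.

Its inverse is $x+\varepsilon\,\Xi(x,\omega x_i)e_1$, where $\Xi(x,\theta)$ solves

$$\Xi=-\alpha(x+\varepsilon\Xi e_1)\sin(\theta+\nu\eta\Xi).$$

The right side is a contraction in $\Xi$ for small $\kappa$. By the implicit function theorem, $\Xi$ is bounded in every $C^k$, uniformly in $\kappa$ and $M$. It vanishes where $\alpha$ does. For smooth $g$,

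$$\Psi_\#g(z)=g(z+\varepsilon\Xi e_1)\,(1+\varepsilon\partial_1\Xi+\nu\eta\,\partial_\theta\Xi)\big|_{\theta=\omega x_i}.$$

As a function of $(z,\theta)$, this differs from $g$ by $O(\eta\|g\|_{C^{\lceil\beta\rceil+1}})$ in $C^{\lceil\beta\rceil}$. Therefore (4) gives

$$\|\Psi_\#g-g\|_\beta\le C\kappa\,\|g\|_{C^{\lceil\beta\rceil+1}}, \tag{5}$$

with $C$ independent of $\kappa$ and $M$.

**Step 3: the drift.** Let $\Psi^*g=g(\Psi(x),y)\,\partial_1\Psi_1(x)$, so that $\Psi^*$ is the inverse of $\Psi_\#$. Define

$$b(z)=2\eta V(z)\sin(\omega x_i),\qquad\vartheta=\theta+\nu\eta\,\alpha(x)\sin\theta.$$

Then $\Psi^*b=G(z,\omega x_i)$, where

$$G(z,\theta)=2\eta\,V(z+\varepsilon\alpha\sin\theta\,e_1)\,\sin\vartheta\,\big(\partial_\theta\vartheta+\varepsilon\,\partial_1\alpha\,\sin\theta\big).$$

This function vanishes outside the support of $\alpha$. Expand it in $\varepsilon$, keep the term of order zero exactly, and use $\vartheta=\theta+O(\eta)$ in the term of order one. Since $\varepsilon\le\eta$,

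$$G=2\eta V\sin\vartheta\,\partial_\theta\vartheta+2\delta\sin^2\theta\;\partial_1(\alpha V)+O(\delta\eta)$$

in every $C^k$ norm in $(z,\theta)$. The first term is the $\theta$-derivative of the periodic function $-2\eta V\cos\vartheta$, so its mean is exactly zero. Because $\partial_1(\alpha V)=v$, the $\theta$-mean of $G$ satisfies

$$\bar G=\delta\,(v+O(\eta))\quad\text{in every }C^k(Q). \tag{6}$$

Let $u=\Psi^*b-\bar G$, and set

$$b'=b-\Pi b,\qquad u'=u-\Pi u,\qquad w=\Psi^*b'-u'=\bar G+\Pi u-\Psi^*\Pi b.$$

The functions $b'$, $u'$ and $w$ are smooth and have integral zero. By Lemma S2, $\Pi b$ and $\Pi u$ decay faster than every power of $\omega$ in every $C^r$. The same holds for $\Psi^*\Pi b$, since each derivative of $\Psi$ grows at most polynomially in $\omega$. By (4) and (6), for fixed $\kappa$ and $M\to\infty$,

$$\|b'\|_\beta+\|u'\|_\beta\le C\kappa+o(1),\qquad w/\delta\to v\ \text{ in every }C^r. \tag{7}$$

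Here $C$ does not depend on $\kappa$.

**Step 4: the chain.** Put $n=\lfloor1/\delta\rfloor$ and $g_j=f_0+jw$ for $0\le j\le n$. By (7), $\max_j\|g_j-f_{j\delta}\|_{C^r}\to0$ for every $r$. For $j<n$, the four functions

$$g_j,\qquad\Psi_\#g_j,\qquad\Psi_\#g_j+b',\qquad g_{j+1}+u'$$

are smooth and have integral one. By (5) and (7), they lie within $C\kappa+o(1)$ of the segment $\{f_t\}$ in $\|\cdot\|_\beta$. Fix $\kappa$ small enough that they, and $g_n$, belong to $\mathcal F^\circ$ for all large $M$.

The definition of $w$ gives the exact identity $\Psi_\#(g_{j+1}+u')=\Psi_\#g_j+b'$. Smooth invariance implies

$$T(g_j)=T(\Psi_\#g_j),\qquad T(\Psi_\#g_j+b')=T(g_{j+1}+u').$$

We also have $\Psi_\#g_j\sim_M\Psi_\#g_j+b'$ and $g_{j+1}+u'\sim_Mg_{j+1}$. Hence $|T(g_{j+1})-T(g_j)|\le2\Omega_M(T)$, and summing gives

$$|T(g_n)-T(f_0)|\le2\Omega_M(T)/\delta.$$

As $M\to\infty$, $g_n\to f_1$ uniformly, so the left side tends to $\Delta$. For large $M$ we obtain $\Omega_M(T)\ge\delta\Delta/4\ge cM^{-2\beta-\nu}$. Lemma 1(d) completes the proof. □

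### S1.4 One nonlinear invariance excludes polynomial rates

For $[a,a+\ell]$ in the domain of $h$, define

$$h_{a,\ell}(x)=\frac{h(a+\ell x)-h(a)}{h(a+\ell)-h(a)},\qquad0\le x\le1.$$

Let $\mathcal G$ be the group generated by these diffeomorphisms. Each generator is $h$ composed with increasing affine maps. Under the hypotheses of Theorem 2, every element of $\mathcal G$ therefore preserves $T$ on smooth positive densities on $Q$.

**Lemma S3.** *If $h$ is not a ratio of affine functions, then $\mathcal G$ is dense, in the $C^\infty$ topology, in the group of increasing diffeomorphisms of $[0,1]$.*

*Proof.* The closure $\bar{\mathcal G}$ is a group. Let $\mathfrak g$ be the set of smooth vector fields, vanishing at $0$ and $1$, whose flows lie in $\bar{\mathcal G}$. We use the following fact.

$(*)$ If $\Phi_t\in\bar{\mathcal G}$ and $\Phi_t=\mathrm{id}+tU+o(t)$ in every $C^k$ as $t\downarrow0$, then $U\in\mathfrak g$.

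Indeed, the $n$-fold composition of $\Phi_{t/n}$ converges in every $C^k$ to the flow of $U$ at time $t$. This is the convergence of Euler's method for the differential equations of the flow and its first $k$ derivatives. Each step has error $o(1/n)$, which the exact flow magnifies by a bounded factor.

Applying $(*)$ to compositions and commutators of flows shows that $\mathfrak g$ is a Lie algebra. It is closed in $C^\infty$, because flows depend continuously on their vector fields.

Put $c_k=h^{(k)}(a)/(k!\,h'(a))$. The Schwarzian derivative of $h$ at $a$ is $6(c_3-c_2^2)$. It vanishes identically only for ratios of affine functions. On an interval where it is nonzero, $h''$ cannot vanish identically. We can therefore fix $a$ with $c_2\ne0$ and $c_3\ne c_2^2$.

With $\operatorname{logit}x=\log\frac{x}{1-x}$ and divided differences $h[\cdot,\cdot]$, we have

$$\operatorname{logit}h_{a,\ell}(x)=\operatorname{logit}x+D_\ell(x),\qquad D_\ell(x)=\log\frac{h[a,a+\ell x]}{h[a+\ell x,a+\ell]}.$$

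The function $D_\ell(x)$ is jointly smooth, including at $\ell=0$. Taylor expansion gives, in every $C^k[0,1]$,

$$D_\ell(0)=-c_2\ell+O(\ell^2),\qquad D_\ell(x)-D_\ell(0)=(c_2^2-c_3)\ell^2x+O(\ell^3).$$

Adding $D$ to the logit sends $x$ to $xe^D/(1-x+xe^D)=x+x(1-x)D+O(D^2)$.

Write $U_k=x^k(1-x)$. By $(*)$ with $t=\ell$, we have $U_1\in\mathfrak g$. Its flow consists of the constant shifts of the logit. Follow $h_{a,\ell}$ by the shift $-D_\ell(0)$ and apply $(*)$ with $t=\ell^2$. This gives $U_2\in\mathfrak g$. The bracket identity

$$U_1U_k'-U_kU_1'=(k-1)(U_k-U_{k+1})$$

then gives $U_k\in\mathfrak g$ for all $k\ge1$. By polynomial approximation, $\mathfrak g$ contains every smooth field that vanishes at both endpoints.

Finally, an increasing diffeomorphism $\Phi$ is the time-one map of the time-dependent field $(\Phi-\mathrm{id})\circ((1-t)\,\mathrm{id}+t\Phi)^{-1}$. Freezing this field on short time intervals expresses $\Phi$ as a $C^\infty$ limit of compositions of flows from $\mathfrak g$. □

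*Proof of Theorem 2.* (a) By Lemma 1(c), assume that $T$ is continuous on $\mathcal F$. Let $\Phi$ be an increasing diffeomorphism with $f,\Phi_\#f\in\mathcal F^\circ$. Choose $\Phi_n\in\mathcal G$ converging to $\Phi$. Then $(\Phi_n)_\#f\to\Phi_\#f$ in $C^\infty$, so these densities eventually belong to $\mathcal F$. Continuity gives $T(\Phi_\#f)=T(f)$. Thus $T$ is smoothly invariant, and Theorem 1 applies.

(b) By (a), it remains to treat a non-affine ratio of affine functions. Fix $\Phi=h_{a,\ell}$ with $\ell$ so small that $\Phi_\#f_0,\Phi_\#f_1\in\mathcal F^\circ$. This map has a real pole $x_*\notin[0,1]$. For a polynomial $P$ of degree at most $M$, the function $P\circ\Phi$ lies in the span of $(x-x_*)^j$, $-M\le j\le0$.

Let $r(x,y)$ be the polynomial of degree at most $2M$ in $x$ determined by

$$\int_0^1(x-x_*)^{M+j}\,r\,dx=\begin{cases}0,&-M\le j\le0,\\ \int_0^1(x-x_*)^j\,v\,dx,&1\le j\le M.\end{cases}$$

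Set $u_2=(x-x_*)^Mr$ and $u_1=v-u_2$. For every $P$ of degree at most $M$ and every $y$,

$$\int Pu_1\,dx=0,\qquad\int P\,\Phi_\#u_2\,dx=\int(P\circ\Phi)\,u_2\,dx=0.$$

The first identity also uses $\int v\,dx=0$.

The prescribed moments and their $y$-derivatives up to order $\lceil\beta\rceil$ are at most $C^M$. So are the coefficients of $\Lambda_0,\dots,\Lambda_{2M}$ in powers of $x-x_*$. Expanding $r$ in the Legendre basis gives $\|u_1\|_\beta+\|\Phi_\#u_1\|_\beta\le C^M$, with a larger $C$.

For $\delta=1/\lceil C_1^M\rceil$ with $C_1$ large, all densities in

$$f_t\sim_Mf_t+\delta u_1,\qquad\Phi_\#(f_t+\delta u_1)\sim_M\Phi_\#f_{t+\delta}\qquad(0\le t\le1-\delta)$$

therefore belong to $\mathcal F^\circ$. Invariance under $\Phi$ yields $|T(f_{t+\delta})-T(f_t)|\le2\Omega_M(T)$. Summing gives $\Omega_M(T)\ge\delta\Delta/2$. For fixed $B$ and large $S$, Lemma 1(a) now gives $R(T)\ge e^{-CN}\ge S^{-C'/\log\log S}$. □

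### S1.5 Data processing forces the exponent $2\beta$

*Proof of Theorem 3.* For a smooth function $a$ on $[0,1]$ with integral zero, define

$$f[a]=1+a(x)(2y_1-1),\qquad U_a(r)=\int_0^1|a(x)-r|\,dx.$$

There is $c_L>0$ such that $f[a]\in\mathcal F$ whenever $\|a\|_\beta\le c_L$. For two such functions, we claim that

$$U_{\tilde a}\le U_a\ \text{on }\mathbb R\quad\Longrightarrow\quad T(f[\tilde a])\le T(f[a]). \tag{8}$$

Let $X$ and $\tilde X$ be uniform on $[0,1]$. Since the means agree, the hypothesis says that $\tilde a(\tilde X)$ is below $a(X)$ in convex order. Strassen's theorem [25] states that two laws in convex order admit a martingale coupling. Draw the pair $(\tilde a(\tilde X),a(X))$ from this coupling, and then draw $\tilde X$ and $X$ independently from their conditional laws given the respective values. Then $\mathbb E(a(X)\mid\tilde X)=\tilde a(\tilde X)$. Given both, draw $Y$ with density $1+a(X)(2y_1-1)$. The chain $Y-X-\tilde X$ is Markov, $(X,Y)$ has density $f[a]$, and $(\tilde X,Y)$ has density $f[\tilde a]$. This proves (8).

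Choose a nonzero smooth $m_0$ supported in $[1/4,3/4]$ with integral zero. Choose $\chi\in C_c^\infty(0,1)$ equal to one on $[1/4,3/4]$. Define

$$m(x)=\sum_{j=0}^3m_0(4x-j),\qquad u(x)=\eta\sum_{j=0}^3\chi(4x-j)\sin\Big(\omega(4x-j)+\frac{j\pi}2\Big),$$

where $\omega=\lambda M$, $\eta=\kappa\omega^{-\beta}$, and $\lambda$ comes from Lemma S2. Scale $m_0$ so that $\|m\|_\beta\le c_L/2$. Let $u'=u-\Pi u$. For small fixed $\kappa$ and large $M$, (4) and Lemma S2 give $\|u'\|_\beta\le c_L/2$ and $\|\Pi u\|_\infty=o(\eta^2)$.

The four quarters of $[0,1]$ carry the same profile $m_0$. The perturbations on quarters $j$ and $j+2$ have opposite signs. Use the identity

$$\tfrac12(|a+b|+|a-b|)=|a|+(|b|-|a|)_+$$

and the bound $\max(|\sin|,|\cos|)\ge1/2$. For $0\le t\le1$ and $r\in\mathbb R$, they give

$$U_{tm+u}(r)-U_{tm}(r)\ge\frac12\int_{1/4}^{3/4}\Big(\frac\eta2-|tm_0(x)-r|\Big)_+dx. \tag{9}$$

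Let $\delta=1/\lceil C_1\eta^{-2}\rceil$, with $C_1$ large, and let $0\le t\le1-\delta$.

Suppose first that $r$ is in the range of $(t+\delta)m$. Then $r=(t+\delta)m_0(x_0)$ for some $x_0\in[1/4,3/4]$. Since $m_0$ is Lipschitz and $\delta=o(\eta)$, we have $|tm_0-r|\le\eta/4$ on a subinterval of $[1/4,3/4]$ of length at least $c\eta$. The right side of (9) is thus at least $c_1\eta^2$, where $c_1$ depends only on $m_0$. Consequently

$$U_{tm+u'}(r)-U_{(t+\delta)m}(r)\ge c_1\eta^2-\|\Pi u\|_\infty-\delta\|m\|_\infty\ge0$$

when $C_1$ and $M$ are large.

If $r$ is outside that range, then $U_{(t+\delta)m}(r)=|r|\le U_{tm+u'}(r)$ by Jensen's inequality.

In both cases the hypothesis of (8) holds. Since $f[tm+u']\sim_Mf[tm]$,

$$T(f[(t+\delta)m])\le T(f[tm+u'])\le T(f[tm])+\Omega_M(T).$$

Summing from $t=0$ gives $T(f[m])\le\Omega_M(T)/\delta$. By (8) with $\tilde a=0$, we have $T(f[m])\ge0$. This inequality is strict because $T$ detects dependence. Hence $\Omega_M(T)\ge cM^{-2\beta}$, and Lemma 1(d) applies. □

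### S1.6 The corrected estimator attains the lower bounds

*Proof of Theorem 4.* The four measures are bounded on $\mathcal F$, so we may assume that $S$ is large. Put $K=c_*N\ge1$, where $c_*\in(0,1)$ is a small constant chosen below.

**Step 1: estimating the characteristic function.** Let $|k|\le K$. If $B\ge\log S$, let $\hat\varphi(k)$ be the sample average of $E_{\mathrm ik}(W)$. By (2) and $K^2/B\le Cc_*^2\log S$,

$$\mathbb E|\hat\varphi(k)-\varphi_f(k)|^2\le S^{-1}e^{C|k|^2/B}\le S^{-1+Cc_*}. \tag{10}$$

If $B<\log S$, expand $E_{\mathrm iwk}(W)=\sum_jw^ja_j(W)$ in $w\in\mathbb C$. Let $\hat\varphi(k)$ be the sample average of $\sum_{j\le m}a_j(W)$, where $m=\lceil(1+e\sqrt d)K\rceil$. Cauchy's formula and (2) give $\mathbb E(a_j\mid\mu)=(\mathrm ik\cdot\mu)^j/j!$. The bias is therefore at most

$$\sum_{j>m}\frac{(K\sqrt d)^j}{j!}\le e^{-m+eK\sqrt d}\le e^{-K}.$$

Here $\xi>1$. Cauchy's formula on $|w|=1/\xi$ gives

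$$(\mathbb E|a_j|^2)^{1/2}\le\xi^j\exp\big(K\sqrt d+CK^2/\log S\big).$$

We have $m\le CK$ and $K\log(1+\xi)=c_*\log S$. Hence the sum of these bounds over $j\le m$ is at most $S^{Cc_*}$.

In both cases, a small enough $c_*$ ensures

$$(\mathbb E|\hat\varphi(k)-\varphi_f(k)|^2)^{1/2}\le S^{-1/4}+e^{-K}. \tag{11}$$

**Step 2: fitting a density.** Choose $0<\beta'<\beta$, with $\beta'>d/2$ if $\beta>d/2$. Define

$$\|a\|_*^2=\sum_{k\in\mathbb Z^d,\ |k|\le K}(1+|k|)^{-2\beta'}|a(k)|^2,\qquad D=\|\hat\varphi-\varphi_f\|_*.$$

Let $\hat f$ be a measurable minimizer of $\|\hat\varphi-\varphi_g\|_*$ over $g\in\mathcal F$. One exists because $\mathcal F$ is compact in the uniform norm and the criterion is continuous. The difference $u=f-\hat f$ satisfies $\|\varphi_u\|_*\le2D$ and $\|u\|_\beta\le2L$. We claim that

$$\mathbb ED\le C(S^{-1/2}+K^{-2\beta-1}). \tag{12}$$

If $B\le S^\gamma$, then $K\le CS^\gamma$. By (11) and the definition of $\gamma$,

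$$\mathbb ED\le CK^{d/2}(S^{-1/4}+e^{-K})\le CK^{-2\beta-1}.$$

Otherwise $\beta'>d/2$ and $B>S^\gamma\ge\log S$. Splitting the sum at $|k|=\sqrt B$ and using (10) gives

$$\mathbb ED^2\le CS^{-1}\big(1+S^{Cc_*}B^{-(\beta'-d/2)}\big)\le C/S$$

for small $c_*$. This proves (12).

**Step 3: smooth test functions.** Let $r\in\{\beta,\beta+1\}$. By the Hölder extension theorem [26, Chapter VI] and a cutoff, any $\psi$ on $Q$ extends to a $2\pi$-periodic function with Hölder norm at most $C\|\psi\|_r$. Its Sobolev norm of order $\beta'<r$ is also at most $C\|\psi\|_r$. A smooth truncation of its Fourier series to $|k|\le K$ has uniform error at most $CK^{-r}\|\psi\|_r$, by Jackson's inequality. Applying the Cauchy–Schwarz inequality to the truncation and to the remainder gives

$$\Big|\int_Q\psi u\Big|\le C\|\psi\|_r\,\big(D+K^{-r}\|u\|_{L^2}\big).$$

Taking $\psi=u$ and $r=\beta$ yields $\|u\|_{L^2}\le C(\sqrt D+K^{-\beta})$. Substitute this back and use $K^{-r}\sqrt D\le D+K^{-2r}$. We obtain, simultaneously for all $\psi$,

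$$\Big|\int_Q\psi u\Big|\le C\|\psi\|_r\,(D+K^{-r-\beta}). \tag{13}$$

**Step 4: the four measures.** The densities $\hat f+tu$, $0\le t\le1$, belong to $\mathcal F$. Differentiating under the integral sign and using $\int u=0$ gives

$$T(f)-T(\hat f)=\int_0^1\!\int_Q\psi^T_{\hat f+tu}\,u\;dz\,dt.$$

For a general density $f$, write $\Gamma=F-F_xF_y$ and $z'=(x',y')$. The derivatives are

$$\psi^I_f=\log f-\log f_x-\log f_y,$$

$$\psi^\rho_f=12\Big(F_x(x)F_y(y)+\int_{x'\ge x}F_y(y')f(z')\,dz'+\int_{y'\ge y}F_x(x')f(z')\,dz'\Big),$$

$$\psi^\tau_f=4\Big(F(x,y)+\int_{x'\ge x,\,y'\ge y}f(z')\,dz'\Big),$$

$$\begin{aligned}\psi^H_f={}&2\int\Gamma(z')\big(\mathbb 1_{x'\ge x}\mathbb 1_{y'\ge y}-\mathbb 1_{x'\ge x}F_y(y')-F_x(x')\mathbb 1_{y'\ge y}\big)f_x(x')f_y(y')\,dz'\\&+\int\Gamma(x,y')^2f_y(y')\,dy'+\int\Gamma(x',y)^2f_x(x')\,dx'.\end{aligned}$$

Since $f\ge1/L$, we have $\|\psi_f^I\|_\beta\le C$ on $\mathcal F$. The first partial derivatives of $F$, $F_x$ and $F_y$ are bounded in $\|\cdot\|_\beta$, and so are those of each integral above. Hence $\|\psi_f^T\|_{\beta+1}\le C$ for $T=\rho,\tau,H$. Apply (13) with $r=\beta$ or $r=\beta+1$, take expectations, and use (12). □

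*Proof of Proposition 5.* A shift of a signal multiplies $\varphi_f(k_1,k_2)-\varphi_f(k_1,0)\varphi_f(0,k_2)$ by a factor of modulus one. A rescaling is absorbed by a change of variables. Thus $A$ is affine invariant. This difference is entire because $f$ has compact support. It therefore vanishes on a rectangle exactly when it vanishes everywhere, that is, when the signals are independent.

On $\mathcal F$, both variances lie in $[1/(12L^2),1/4]$. The integral defining $A$ is therefore taken inside a fixed bounded square. By (2), sample averages of $E_{\mathrm ik}$ estimate $\varphi_f(k)$ on this square with mean squared error $O(1/S)$. Sample averages of the first two derivatives of $E_\zeta$ at zero estimate the first and second moments with the same order of error.

Project the estimates of $\varphi_f$ onto the unit disc and the estimated variances onto $[1/(12L^2),1/4]$. On these ranges, $A$ is Lipschitz in the variances and in the $L^1$ distances between the joint and marginal characteristic functions and their estimates. Pearson correlation is Lipschitz in the variances and in the covariance, whose estimate we project onto $[-1,1]$. Substituting the estimates gives risk $O(S^{-1/2})$ for both measures. □
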